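\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\argmin}{\mathrm{argmin}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bmix}{\beta_{\mathrm{mix}}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{High-dimensional inference for linear projections under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the de-sparsified Lasso in a misspecified linear model with
dependent observations. The asymptotic normality theorem of B\"uhlmann and
van de Geer (2015) remains true for strongly mixing data, with the same
estimator and the same sparsity $o(\sqrt n/\log p)$. The mixing condition is
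that of the one-dimensional central limit theorem, and $p$ may be any power
of $n$. Polynomial growth is the exact limit of this statement. Under
polynomial mixing rates and for larger $p$, the factor $\log p$ has to be
replaced by one of the form $p^{c/\log n}\log n$, whichever estimator is used,
and consistent estimation ends at $\log p\asymp\log^2n$. The main tool is an
inequality for strongly mixing vectors which replaces the factor $p$ of the
union bound by an arbitrarily small power of $p$.
\end{abstract}

\section{Introduction}

Confidence intervals for single coefficients of a high-dimensional regression
are commonly obtained by de-sparsifying the Lasso (Zhang and Zhang, 2014; van
de Geer et al., 2014; Javanmard and Montanari, 2014). B\"uhlmann and van de
Geer (2015, Theorem 1) showed that the linear model need not be true for this.
With i.i.d.\ data, the estimator is asymptotically normal around the
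coefficient of the best linear predictor, if this predictor and the nodewise
regression have sparsity $o(\sqrt n/\log p)$. Later work on independent data
has relaxed the sparsity requirements (Chernozhukov et al., 2018; Bradic et
al., 2019) and has treated other forms of misspecification (Shah and
B\"uhlmann, 2023), dense contrasts (Liang and Tan, 2025) and heavier tails
(Voltarelli and Oliveira, 2026). Our subject is the assumption of
independence. It is closely tied to misspecification: the error of a wrong
linear model contains a function of the covariables, and it inherits their
serial dependence even if the noise is white.

The de-sparsified Lasso has been analyzed under functional dependence
(Chernozhukov et al., 2021), $\tau$-mixing (Babii et al., 2024) and near-epoch
dependence (Adamek et al., 2023), and a local version is given by Bodelet et
al.\ (2026). Adamek et al.\ allow for misspecification and are closest to our
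setting. These notions of dependence, and the accompanying moment conditions,
are not nested with ours. With polynomially decaying dependence and finitely
many moments, the usual analysis restricts $p$ to a particular power of $n$,
determined by the dependence and moment exponents. The reason is a union bound
over scores with polynomial tails. For example, for bounded variables with
strong mixing coefficients $\alpha(k)\le k^{-\theta}$, the Fuk--Nagaev
inequality (Rio, 2017, Ch.~6) controls about $n^{(\theta-1)/2}$ scores at the
i.i.d.\ rate, which is fewer than $n$ if $\theta<3$. Empirical process theory
under strong mixing has a similar trade-off (Andrews and Pollard, 1994).
Logarithmic dependence on $p$ is known under exponential-type mixing rates
(Merlev\`ede et al., 2011), for Gaussian processes (Wong et al., 2020) and
under absolute regularity (Doukhan et al., 1995).

We show that no trade-off between the mixing rate and the power of $n$ is
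needed. Theorem \ref{th1} gives asymptotic normality at the i.i.d.\ sparsity
level for every polynomial dimension, under the condition of Doukhan et al.\
(1994) for the central limit theorem of a single sequence. For bounded data
this condition is $\sum_k\alpha(k)<\infty$. Theorems \ref{th2} and \ref{th3}
describe what happens in larger dimensions. There the i.i.d.\ sparsity level is
out of reach for all estimators, however large $\theta$ is. To our knowledge
these results are new, as is the inequality in Proposition \ref{prop-count} on
which the positive statements rest.

\section{The de-sparsified Lasso for dependent observations}

For each $n$, let $(Y^{(t)},X^{(t)})_{t\in\mathbb Z}$ be a strictly stationary
sequence in $\R\times\R^p$ with finite second moments, observed at
$t=1,\ldots,n$. We write $Y$ for the response vector, $\bx$ for the
$n\times p$ design matrix, $X_k$ for its $k$th column and $\bx_{-j}$ for the
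matrix without column $j$. The law of the sequence may change with $n$.
Throughout, $p=p_n\to\infty$ and $\log p=o(n)$.

The estimator takes no account of the dependence. Let
\[
\hat\beta\in\argmin_\beta\big(\|Y-\bx\beta\|_2^2/n+\lambda\|\beta\|_1\big),
\]
and let $\hat\gamma$ be the nodewise Lasso or square root Lasso, that is, a
minimizer of
\begin{equation}\label{nodewise}
\|X_j-\bx_{-j}\gamma\|_2^2/n+\lambda_X\|\gamma\|_1
\qquad\mbox{or}\qquad
\|X_j-\bx_{-j}\gamma\|_2/\sqrt n+\lambda_X\|\gamma\|_1 .
\end{equation}
With $Z_j=X_j-\bx_{-j}\hat\gamma$, the de-sparsified Lasso is
\begin{equation}\label{desp}
\hat b_j=\frac{Z_j^T(Y-\bx_{-j}\hat\beta_{-j})}{Z_j^TX_j}.
\end{equation}

Dependence between $\sigma$-fields is measured by
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}
|\PP[A\cap B]-\PP[A]\PP[B]| .
\]
The strong mixing coefficient $\alpha(k)$ is this quantity for the
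$\sigma$-fields of the data at times $t\le0$ and at times $t\ge k$. The
coefficient of absolute regularity, $\bmix(k)\ge\alpha(k)$, is the total
variation distance between the joint law of these two parts and the product of
their laws.

The two coefficients behave very differently in high dimensions. Suppose that
the columns of the design are independent copies of one bounded sequence whose
autocovariance at lag $k$ is not zero. Averaging $X_l^{(0)}X_l^{(k)}$ over $l$
shows that $\bmix(k)\to1$ as $p\to\infty$. The coefficient $\alpha(k)$ of the
design stays below the maximal correlation coefficient of a single column, see
(F5) in Section \ref{sec.proofs}. This is why our main interest is in strong
mixing.

\section{Stationary random design model}\label{sec.stat}

Nothing is assumed about the form of $\EE[Y^{(0)}|X^{(0)}]$. With
$\Sigma=\EE[X^{(0)}(X^{(0)})^T]$, the target is the $j$th component of
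\[
\beta^0=\Sigma^{-1}\EE[X^{(0)}Y^{(0)}].
\]
Let $\gamma^0$ be the coefficient vector of the linear projection of
$X_j^{(0)}$ on $X_{-j}^{(0)}$, and put
\[
\eps^{(t)}=Y^{(t)}-(X^{(t)})^T\beta^0,\quad
Z^{(t)}=X_j^{(t)}-(X_{-j}^{(t)})^T\gamma^0,\quad
\psi_t=Z^{(t)}\eps^{(t)},\quad \tau^2=\EE|Z^{(0)}|^2 .
\]
Then $\EE[X^{(0)}\eps^{(0)}]=0$, $\EE[\psi_0]=0$ and
$\EE[X^{(0)}Z^{(0)}]=\tau^2e_j$, where $e_j$ is the $j$th unit vector. Tails
are described through
\[
U^{(t)}=\big(\|X^{(t)}\|_\infty+|Z^{(t)}|\big)
\big(\|X^{(t)}\|_\infty+|\eps^{(t)}|\big).
\]
Sparsity is measured relative to a number $L$, which in this section is
$L=\log p$:
\begin{equation}\label{spars}
\lambda_0=\sqrt{L/n},\qquad
s=\max\Big\{\sum_k\min(1,|\beta_k^0|/\lambda_0),\
\sum_{k\ne j}\min(1,|\gamma_k^0|/\lambda_0)\Big\}.
\end{equation}

We fix, independently of $n$, a sequence $1=a_0\ge a_1\ge\cdots\ge0$ and a
non-increasing, right-continuous function $Q:(0,1)\to[1,\infty)$ such that
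\begin{equation}\label{dmr}
\V:=\sum_{k\ge0}\int_0^{a_k}Q^2(u)\,du<\infty .
\end{equation}
Enlarging $Q$ if necessary, we take $Q(0+)=\infty$. A random variable $A$ is
called \emph{dominated by $Q$} if $\PP[|A|>Q(u)]\le u$ for all $u\in(0,1)$.

\medskip\noindent\textbf{Assumptions.}
\begin{description}
\item[(B1)] The eigenvalues of $\Sigma$ are at least $C_1>0$.
\item[(B2)] $U^{(0)}$ is dominated by $Q$.
\item[(B3)] $\omega^2:=\sum_{k\in\mathbb Z}\Cov(\psi_0,\psi_k)\ge C_2>0$.
\item[(B4)] $s=o(\sqrt n/L)$.
\item[(B5)] One of the following holds:
\begin{enumerate}
\item[(a)] $\alpha(k)\le a_k$ for all $k\ge1$, and $p\le n^\kappa$ for some
fixed, arbitrarily large $\kappa\ge1$;
\item[(b)] $\bmix(k)\le a_k$ for all $k\ge1$.
\end{enumerate}
\end{description}

Condition (\ref{dmr}) is due to Doukhan et al.\ (1994), who showed that it is
essentially optimal for the central limit theorem in dimension one. It implies
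that the series in (B3) converges absolutely. If $U^{(0)}$ is bounded, it
amounts to $\sum_ka_k<\infty$. If $\EE|U^{(0)}|^q$ is bounded for some $q>2$,
it holds when $a_k=O(k^{-\theta})$ with $\theta>q/(q-2)$. There is no link
between $\kappa$ and $(a_k)$ or $Q$.

\begin{theo}\label{th1}
Let $L=\log p$ and assume (B1)--(B5). Take $\lambda=D_1\lambda_0$ and
$\lambda_X=D_2\lambda_0$ with sufficiently large constants $D_1,D_2$, and
either method in (\ref{nodewise}). Then $Z_j^TX_j/n=\tau^2+o_P(1)$,
\begin{equation}\label{expansion}
\frac{Z_j^TX_j}{\sqrt n}(\hat b_j-\beta_j^0)
=\frac1{\sqrt n}\sum_{t=1}^n\psi_t+O_P\Big(\frac{sL}{\sqrt n}\Big),
\end{equation}
and
\[
\sqrt n\,\frac{Z_j^TX_j/n}{\omega}\,(\hat b_j-\beta_j^0)\Rightarrow
\mathcal N(0,1).
\]
\end{theo}
All proofs are collected in Section \ref{sec.proofs}. The substance of the
theorem is case (B5,a). Case (B5,b) follows from a known coupling argument, and
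we include it so that independent data are covered for every $p$.

\bigskip\noindent\textbf{Remark 1.}
Theorem \ref{th1} contains Theorem 1 of B\"uhlmann and van de Geer (2015). For
i.i.d.\ data, (B5,b) holds with $a_k=0$ for $k\ge1$, and (\ref{dmr}) reads
$\int_0^1Q^2<\infty$. Their (A1) and (A6) are then (B1) and (B3). Their (A2)
and (A3) bound $\|X^{(0)}\|_\infty$ and $|Z^{(0)}|$ by constants, so that
either version of their moment condition (A7) gives (B2). Their $\ell_0$- and
$\ell_r$-conditions (A4) and (A5) give (B4), because $\min(1,x)\le x^r$ for
$0<r<1$. The upper bounds on eigenvalues in those two conditions are not needed
here.

\subsection{Estimation of the long-run variance}

The sandwich variance has to be replaced by a long-run variance. With
$\hat\psi_t=Z_{j;t}\,(Y-\bx\hat\beta)_t$ and an integer bandwidth $\ell$, the
estimator of Newey and West (1987) is
\[
\hat\omega^2=\frac1n\sum_{t,t'=1}^n\Big(1-\frac{|t-t'|}{\ell}\Big)_+
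\hat\psi_t\hat\psi_{t'} .
\]
\begin{prop}\label{prop-var}
In the setting of Theorem \ref{th1}, let $\ell\to\infty$, $\ell^3=o(n)$ and
$\ell s^2\log p=o(n)$. Then $\hat\omega/\omega=1+o_P(1)$.
\end{prop}
The last requirement follows from (B4) if $\ell=O(\log p)$. Hence the interval
\[
\hat b_j\pm z\sqrt n\,\hat\omega/|Z_j^TX_j|,
\]
with $z$ a normal quantile, has the nominal asymptotic coverage without any
further assumption on the data.

\subsection{Maxima of strongly mixing sums}

Let $\xi_1,\ldots,\xi_N$ be random vectors in $\R^d$ with
$\|\xi_i\|_\infty\le b$, and let
\[
\Delta=\sum_{i=1}^{N-1}\alpha\big(\sigma(\xi_1,\ldots,\xi_i),
\sigma(\xi_{i+1},\ldots,\xi_N)\big).
\]
For an interval $I$ of indices, let $R_k(I)$ be the largest value of
$|\sum_{i\in I'}\xi_{i,k}|$ over subintervals $I'\subseteq I$. We put
$R_k=R_k([1,N])$ and $R=\max_{k\le d}R_k$, so that
$\|\sum_i\xi_i\|_\infty\le R$.

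\begin{prop}\label{prop-count}
For every $y>0$ and every integer $h\ge1$,
\[
\PP\big[R>2^h(y+b)\big]\le h\,d^{1/h}\Big(\max_{k\le d}\PP[R_k>y]+8\Delta\Big).
\]
\end{prop}
Thus any polynomially small tail bound for single coordinates controls any
polynomial number of coordinates, at the price of a constant factor in the
threshold. The proof applies the stopping argument of Hoffmann-J{\o}rgensen
(1974) to the \emph{number} of coordinates with a large excursion. The number
of coordinates which have one both before and after a given time is an inner
product. Its expectation can therefore be bounded free of the dimension by
Grothendieck's inequality, a device which Dehling and Philipp (1982) used for
covariances in Hilbert space.

Applying Proposition \ref{prop-count} on two time scales gives the bound needed
for the Lasso.
\begin{prop}\label{prop-max}
For each $n$, let $(V^{(t)})$ be strictly stationary in $\R^d$, where
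$d\to\infty$ and $\log d=o(n)$. Suppose that $\|V^{(0)}\|_\infty$ is dominated
by $Q$, and that the sequence satisfies (B5) with $d$ in place of $p$. Then,
for a constant $C$ depending only on $\V$ and $\kappa$,
\[
\PP\Big[\Big\|\sum_{t=1}^n(V^{(t)}-\EE V^{(t)})\Big\|_\infty>
C\sqrt{n\log d}\Big]\to0 .
\]
\end{prop}

\section{Super-polynomial dimension}\label{sec.super}

We now drop the bound on $p$ in (B5,a) and consider polynomial mixing rates.
\begin{description}
\item[(C)] There are constants $C_3\ge1$, $q>2$ and $\theta>q/(q-2)$ such that
$\alpha(k)\le C_3k^{-\theta}$ for all $k\ge1$, and such that the variables
$X_k^{(0)}X_l^{(0)}$, $X_k^{(0)}\eps^{(0)}$, $X_k^{(0)}Z^{(0)}$ and $\psi_0$
all have $L_q$-norm at most $C_3$. The $L_q$-norm of $U^{(0)}$ is at most
$K_n$, where $1\le K_n=n^{o(1)}$.
\end{description}

\begin{theo}\label{th2}
Assume (C), let $\eta=(\theta q-2\theta-q)/(\theta+q)>0$ and $C_*=18/\eta$, and
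use
\[
L=p^{C_*/\log n}\,\log n
\]
in (\ref{spars}). If $L=o(n)$ and (B1), (B3), (B4) hold, then the conclusions
of Theorem \ref{th1} hold for $\lambda=D_1\lambda_0$ and
$\lambda_X=D_2\lambda_0$ with sufficiently large constants $D_1,D_2$.
\end{theo}
For $n\le p\le n^\kappa$ we have $L\asymp\log p$. Since $K_n$ may be a power
of $\log p$, Theorem \ref{th2} also extends Theorem \ref{th1} to designs with
Gaussian or sub-Gaussian entries, under polynomial mixing rates.

For larger $p$, the quantity $L$ is of larger order than $\log p$, and it
reaches $n$ when $\log p$ is a multiple of $\log^2n$. The next theorem shows
that this is a property of the problem. For an integer $r\ge1$, let
$\mathcal P_n(r)$ be the set of strictly stationary laws for which
\begin{gather*}
\alpha(k)\le\max(k,n)^{-\theta}\ \ (k\ge1),\qquad
\Sigma\succeq\tfrac34I,\qquad\omega^2\ge1,\\
\max(\|X^{(0)}\|_\infty,|Z^{(0)}|,|\eps^{(0)}|)\le4,\qquad
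\max(\|\beta^0\|_0,\|\gamma^0\|_0)\le r+1 .
\end{gather*}
If $\theta>1$, these laws satisfy (B1)--(B3), (C) and the mixing condition in
(B5,a), and $s\le r+1$. Their dependence is very weak, since already
$\alpha(1)\le n^{-\theta}$.

\begin{theo}\label{th3}
Fix $\theta>1$ and let $p\ge n^{4\theta+20}$. Put $c_*=(\log2)/(4\theta+20)$
and
\[
L_*=\min\big(p^{c_*/\log n}\,\log n,\ n/4\big).
\]
For every sequence of integers $r=r_n$ with $1\le r\le\sqrt{n/L_*}$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde b}\ \sup_{P\in\mathcal P_n(r)}
P\Big[|\tilde b-\beta_j^0|\ge\frac{rL_*}{12\,n}\Big]\ge\frac12 ,
\]
where the infimum is over all estimators based on the $n$ observations.
\end{theo}
The lower bound $rL_*/n$ has the same form as the error $sL/n$ which the
remainder in (\ref{expansion}) contributes to $\hat b_j$. The two differ in the
constant in the exponent.

\begin{corr}\label{corr1}
Fix $\theta>1$.
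\begin{enumerate}
\item If $\log p/\log n\to\infty$ and $\log p=o(\sqrt n)$, there is a sequence
$r=o(\sqrt n/\log p)$ such that no estimator of $\beta_j^0$ is
$\sqrt n$-consistent uniformly over $\mathcal P_n(r)$.
\item If $\log p\ge c_*^{-1}\log^2n$, no estimator of $\beta_j^0$ is
consistent uniformly over $\mathcal P_n(1)$.
\end{enumerate}
\end{corr}
The first statement says that polynomial growth in (B5,a) cannot be replaced by
any faster growth. The order $\log^2n$ in the second statement is exact: by
Theorem \ref{th2}, the estimator $\hat b_j$ is even $\sqrt n$-consistent over
$\mathcal P_n(1)$ when $\log p\le(3C_*)^{-1}\log^2n$.

\section{Discussion}

Table \ref{tab} lists the quantity $L$ in the sparsity condition
$s=o(\sqrt n/L)$ for each type of dependence. In polynomial dimension, the only
changes to the i.i.d.\ procedure are the variance estimator and the constants
$D_1,D_2$.

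\begin{table}[!htb]
\begin{center}
\begin{tabular}{l|l|l}
dependence & dimension & $L$\\
\hline\hline
independent or absolutely regular & $\log p=o(n)$ & $\log p$\\
strongly mixing, condition (\ref{dmr}) & $\log p=O(\log n)$ & $\log p$\\
\hline
strongly mixing, polynomial rate & $\log n\ll\log p\le c\log^2n$ &
$p^{\Theta(1/\log n)}\log n$\\
 & $\log p\ge C\log^2n$ & no consistent estimator
\end{tabular}
\end{center}
\caption{Summary of Theorems \ref{th1}--\ref{th3}. Here $c$ is a small and $C$
a large constant.}\label{tab}
\end{table}

Some limitations should be stated. The constants in our proof of Theorem
\ref{th1} grow exponentially with $\kappa$. For the constant in the remainder
term this is unavoidable, as Theorem \ref{th3} with $p=n^\kappa$ shows. We have
not determined the best exponent between $c_*$ and $C_*$. Finally, we require
both $\beta^0$ and $\gamma^0$ to be sparse. The relaxations known for
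independent data often use sample splitting and condition on a
high-dimensional estimate, and we do not know whether they survive strong
mixing.

\section{Proofs}\label{sec.proofs}

The letter $C$ denotes constants which do not depend on $n$. Let
$M(u)=\#\{k\ge0;\ a_k>u\}$ for $0<u<1$. Then $M(u)\ge1$, $a_{M(u)}\le u$ and
$\V=\int_0^1MQ^2$. Since $Q\ge1$, we also have $\sum_ka_k\le\V$ and
$a_k\le\V/k$. We use the following published results.
\begin{description}
\item[(F1)] Let $A,B$ be real random variables and
$\alpha=\alpha(\sigma(A),\sigma(B))$. Then
$|\Cov(A,B)|\le4\int_0^\alpha Q_AQ_B$, where
$Q_A(u)=\inf\{x\ge0;\ \PP[|A|>x]\le u\}$ (Rio, 2017, Theorem 1.1). In
particular $|\Cov(A,B)|\le4\alpha\|A\|_\infty\|B\|_\infty$. Also, for a
stationary sequence dominated by $Q$ with $\alpha(k)\le a_k$, the absolute
autocovariances sum to at most $8\V$.
\item[(F2)] Grothendieck's inequality holds with constant $2$ (Krivine, 1979):
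for a finite real matrix $(c_{il})$ and vectors $f_i,g_l$ in a Euclidean unit
ball,
$|\sum c_{il}\langle f_i,g_l\rangle|\le
2\max_{x_i,z_l\in\{-1,1\}}|\sum c_{il}x_iz_l|$.
\item[(F3)] Given random vectors $\xi_1,\ldots,\xi_N$, an enlarged probability
space carries independent $\xi_1^*,\ldots,\xi_N^*$ with the same marginal laws,
such that $\xi_1^*=\xi_1$ and $\PP[\xi_i^*\ne\xi_i]$ is at most the coefficient
of absolute regularity between $(\xi_1,\ldots,\xi_{i-1})$ and $\xi_i$ (Berbee,
1979; Doukhan et al., 1995).
\item[(F4)] Consider a triangular array of centered variables dominated by $Q$,
whose rows satisfy $\alpha(k)\le a_k$. Let $v_{i,n}$ be the variance of the sum
of the first $i$ terms in row $n$. If $\max_{i\le n}v_{i,n}=O(v_{n,n})$ and
\[
\frac n{v_{n,n}}\int_0^1MQ^2\min\big(1,MQ/\sqrt{v_{n,n}}\big)\to0,
\]
then the standardized row sums converge in law to $\mathcal N(0,1)$ (Rio, 2017,
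Theorem 4.4).
\item[(F5)] The maximal correlation coefficient $\rho(k)$ and the uniform
mixing coefficient $\phi(k)$ of a sequence satisfy
$4\alpha(k)\le\rho(k)\le2\sqrt{\phi(k)}$. For a vector of mutually independent
sequences, $\rho(k)$ is the maximum of the coefficients of the components
(Bradley, 2005).
\end{description}

\subsection{Proof of Proposition \ref{prop-count}}

Let $F,G$ be random vectors with finitely many values and
$\|F\|_2^2,\|G\|_2^2\le K$. We apply (F2) to the matrix with entries
$\PP[F=f,G=g]-\PP[F=f]\PP[G=g]$. The maximum in (F2) is then a covariance of
two sign variables, and (F1) gives
\begin{equation}\label{groth}
\EE\langle F,G\rangle\le\langle\EE F,\EE G\rangle+
8K\alpha(\sigma(F),\sigma(G)).
\end{equation}

Put $\nu(z)=\#\{k;\ R_k>z\}$ and $\pi=\max_k\PP[R_k>y]$. We claim that for all
$z\ge y$ and $K>0$,
\begin{equation}\label{step}
\EE\big[\nu(2z+b)\,1\{\nu(z)\le K\}\big]\le(\pi+8\Delta)K .
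\end{equation}
Let $i_k$ be the first $i$ with $R_k([1,i])>z$, and $i_k=\infty$ if there is
none. Suppose that $R_k>2z+b$, and take an interval on which $R_k$ is attained.
The indices before $i_k$ contribute at most $z$ to its sum in absolute value,
and the index $i_k$ contributes at most $b$. Hence $i_k<N$ and
$R_k([i_k+1,N])>z$.

For $1\le i<N$, define $F_i,G_i\in\{0,1\}^d$ by
\begin{align*}
F_{i,k}&=1\{i_k=i\}\ 1\big\{\#\{l;\ i_l\le i\}\le K\big\},\\
G_{i,k}&=1\{R_k([i+1,N])>z\}\ 1\big\{\#\{l;\ R_l([i+1,N])>z\}\le K\big\}.
\end{align*}
The vector $F_i$ is a function of $\xi_1,\ldots,\xi_i$, the vector $G_i$ is a
function of $\xi_{i+1},\ldots,\xi_N$, and both have squared norm at most $K$.
The two counts in their definitions are at most $\nu(z)$. Therefore
\[
\nu(2z+b)\,1\{\nu(z)\le K\}\le\sum_{i<N}\langle F_i,G_i\rangle .
\]
Moreover $\sum_i\|F_i\|_1\le K$. Indeed, if $i$ is the last index with
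$F_i\ne0$, this sum equals $\#\{l;\ i_l\le i\}$. As $\EE G_{i,k}\le\pi$, we get
$\sum_i\langle\EE F_i,\EE G_i\rangle\le\pi K$. Now (\ref{groth}) yields
(\ref{step}).

Let $z_0=y$, $z_{l+1}=2z_l+b$ and $K_l=d^{1-l/h}$. By (\ref{step}) and Markov's
inequality, each of the events
\[
\{\nu(z_l)\le K_l,\ \nu(z_{l+1})\ge K_{l+1}\},\qquad l=0,\ldots,h-1,
\]
has probability at most $d^{1/h}(\pi+8\Delta)$. We always have
$\nu(z_0)\le d=K_0$. If none of these events occurs, induction gives
$\nu(z_h)<K_h=1$, which means that $R\le z_h\le2^h(y+b)$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop-max}}

\subsubsection{Preliminary results}

\begin{lemm}\label{lemm1}
In the setting of Proposition \ref{prop-count},
\begin{equation}\label{hj}
\PP[R>2y+b]\le\PP[R>y]^2+\Delta .
\end{equation}
If the $\xi_i$ are centered and $\max_k\sum_i\EE\xi_{i,k}^2\le v$, then also
\begin{equation}\label{bern}
\PP[R>2^h(y+2b)]\le h\,d^{1/h}\Big(\min\Big\{\frac{4v}{y^2},\
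2\exp\Big(-\frac{y^2}{8v+2by}\Big)\Big\}+16\Delta\Big).
\end{equation}
\end{lemm}
\noindent Proof. Let $i_*$ be the first $i$ with $\max_kR_k([1,i])>y$. As
above, $R>2y+b$ implies $i_*<N$ and $\max_kR_k([i_*+1,N])>y$. Summing over the
values of $i_*$ and using the definition of $\alpha$ gives (\ref{hj}).

For (\ref{bern}) we compare a single coordinate with an independent sequence.
This is a dual form of the coupling in Rio (2017, Ch.~5). Fix $k$ and write
$x_i=\xi_{i,k}$. Let $x_1^*,\ldots,x_N^*$ have the same marginal laws and be
independent of each other and of the $x_i$. The function
$\Psi(x_1,\ldots,x_N)=\min\{1,(R_k-y)_+/b\}$ is $1/b$-Lipschitz in each
argument. We replace $x_i$ by $x_i^*$ for $i=N,N-1,\ldots,2$ in turn. Let
$\Psi_i(x_1,\ldots,x_i)$ be the expectation of $\Psi$ over
$x_{i+1}^*,\ldots,x_N^*$. The step with index $i$ changes $\EE\Psi$ by
\[
\Big|\int_{-b}^b\Cov\big(\partial_z\Psi_i(x_1,\ldots,x_{i-1},z),\,
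1\{x_i>z\}\big)\,dz\Big|\le
8\alpha\big(\sigma(x_1,\ldots,x_{i-1}),\sigma(x_i)\big),
\]
by (F1). After these steps the variables are independent. Hence
$\PP[R_k>y+b]\le\PP[R_k^*>y]+8\Delta$, where $R_k^*$ is computed from the
$x_i^*$. Since $R_k^*\le2\max_i|x_1^*+\cdots+x_i^*|$, the maximal inequalities
of Kolmogorov and Bernstein bound $\PP[R_k^*>y]$ by the minimum in
(\ref{bern}). It remains to apply Proposition \ref{prop-count} with $y+b$ in
place of $y$.\hfill$\Box$

\medskip
Next we truncate and form blocks, in the manner of Doukhan et al.\ (1995) and
Rio (2017, Ch.~6). For $x\ge M(1/2)Q(1/2)$, put
\[
u_x=\min\{u;\ M(u)Q(u)\le x\},\qquad
J(x)=\int_0^{u_x}Q,\qquad e(x)=\int_0^{u_x}MQ^2 .
\]
Then $e(x)\le\V$, and $e(x)\to0$ as $x\to\infty$. We have $u<u_x$ if and only
if $M(u)Q(u)>x$. This and Fubini's theorem give
\begin{equation}\label{J}
J(x)\le\frac{e(x)}x,\qquad
\int_x^\infty\frac{J(z)}z\,dz=\int_0^{u_x}Q\log\frac{MQ}x\le\frac{e(x)}x .
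\end{equation}
For an interval $I$, write $S_I=\sum_{t\in I}(V^{(t)}-\EE V^{(t)})$.

\begin{lemm}\label{lemm2}
Let $(V^{(t)})$ be strictly stationary with $\alpha(k)\le a_k$. Suppose that
each $V_k^{(0)}$ and $\|V^{(0)}\|_\infty/K$ are dominated by $Q$. If $|I|\le w$
and $x\ge M(1/2)Q(1/2)$, then $S_I=S'+S''+S'''$, where
$\EE\|S'''\|_\infty\le2KwJ(x)$, and each of $S'$ and $S''$ is the sum of a
centered sequence as in Lemma \ref{lemm1} with
\[
b=2Kx,\qquad v=8\V w,\qquad\Delta\le2wJ(x)/x .
\]
If $\bmix(k)\le a_k$, the last bound also holds when $\Delta$ is formed with
coefficients of absolute regularity.
\end{lemm}
\noindent Proof. Let $T=Q(u_x)$ and $m=\lfloor x/T\rfloor$. Then
$m\ge M(u_x)\ge1$, so that $a_m\le u_x$ and $m\ge x/(2T)$. It follows that
$a_m/m\le2u_xT/x\le2J(x)/x$.

Let $S'''$ be the centered sum of $V^{(t)}1\{\|V^{(t)}\|_\infty>KT\}$. The
event in the indicator has probability at most $u_x$, so each term has expected
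norm at most $KJ(x)$ before centering. Now cut $I$ into consecutive blocks of
length $m$, the last one possibly shorter. The centered block sums of
$V^{(t)}1\{\|V^{(t)}\|_\infty\le KT\}$ are bounded by $2KTm\le2Kx$. Let $S'$
and $S''$ collect the odd and the even blocks. The value of $v$ follows from
(F1). In each of the two sequences, $\Delta$ has at most $w/m$ terms, and each
term is at most $a_m$.\hfill$\Box$

\subsubsection{Proof}

We use Lemma \ref{lemm2} with $K=1$. Let $x_0=\sqrt{n/\log d}$, so that
$x_0\to\infty$ and $n/x_0=\sqrt{n\log d}$.

\emph{Case (B5,b).} Take $I=[1,n]$, $w=n$ and $x=x_0$. By (\ref{J}),
$\EE\|S'''\|_\infty=o(n/x_0)$. By (F3), each of $S',S''$ differs from a sum of
independent vectors by a term of expected norm at most
$4x_0\Delta\le8nJ(x_0)=o(n/x_0)$. By Bernstein's inequality, a coordinate of
the independent sum exceeds $C\sqrt{n\log d}$ in absolute value with
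probability at most $2d^{-2}$, if $C$ is large. A union bound completes this
case.

\emph{Case (B5,a), one window.} Let $w=\lceil n^{2/3}\rceil$ and
$h=\lceil16\kappa\rceil$. For large $n$ and all $x\ge x_0$ we have
$w/x^2\le n^{-1/4}$, and thus
\[
d^{1/h}\le n^{1/16}\le(w/x^2)^{-1/4}.
\]
Let $|I|\le w$ and $x\ge x_0$, and consider either of the two sequences in
Lemma \ref{lemm2}. By (\ref{J}), $\Delta\le2\V w/x^2$. The first bound in
(\ref{bern}), with $y=x$, gives
\[
\PP[R>5\cdot2^hx]\le C(w/x^2)^{3/4}.
\]
Inserting this into (\ref{hj}),
\[
\PP[R>(10\cdot2^h+2)x]\le C(w/x^2)^{3/2}+2wJ(x)/x .
\]
Also $\PP[\|S'''\|_\infty>x]\le2wJ(x)/x$. With $A=20\cdot2^h+5$ we obtain a
bound in which $d$ no longer appears:
\[
\PP[\|S_I\|_\infty>Ax]\le C(w/x^2)^{3/2}+6wJ(x)/x\qquad(x\ge x_0).
\]
We integrate it with the help of (\ref{J}):
\begin{align}
\EE\big[\|S_I\|_\infty1\{\|S_I\|_\infty>Ax_0\}\big]
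&=Ax_0\,\PP[\|S_I\|_\infty>Ax_0]+A\int_{x_0}^\infty\PP[\|S_I\|_\infty>Ax]\,dx
\nonumber\\
&\le C\,\frac w{x_0}\Big(\frac{\sqrt w}{x_0}+e(x_0)\Big)=o(w/x_0).\label{excess}
\end{align}

\emph{Case (B5,a), all windows.} Cut $[1,n]$ into at most $2n/w$ consecutive
windows $I_i$ of length $w$, the last one possibly shorter. Let $\xi_i$ be the
centered version of $S_{I_i}1\{\|S_{I_i}\|_\infty\le Ax_0\}$. As
$\EE S_{I_i}=0$, (\ref{excess}) shows that
\[
\EE\Big\|S_{[1,n]}-\sum_i\xi_i\Big\|_\infty=o(n/x_0).
\]
The odd-numbered and the even-numbered $\xi_i$ each satisfy the conditions of
Lemma \ref{lemm1} with $b=2Ax_0$, $v=8\V n$ and
$\Delta\le(n/w)a_w\le\V n^{-1/3}$. Take $y=C\sqrt{n\log d}$. Then $by=2ACn$, so
that $y^2/(8v+2by)\ge\log d$ for large $C$. The right-hand side of (\ref{bern})
is then at most
\[
2h\,d^{1/h-1}+16h\V\,n^{1/16-1/3}\to0 .
\]
Since $2^h(y+2b)$ is at most a constant times $\sqrt{n\log d}$, the assertion
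follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}\label{subsec.th1}

Write $\eps$ and $Z^0$ for the vectors with entries $\eps^{(t)}$ and $Z^{(t)}$,
and $\hat\Sigma=\bx^T\bx/n$. Let $V^{(t)}$ consist of the entries of
$X^{(t)}\eps^{(t)}$, $X^{(t)}Z^{(t)}$ and $X^{(t)}(X^{(t)})^T$. Its dimension
is $d=p^2+2p\le p^3$, and $\|V^{(t)}\|_\infty\le U^{(t)}$. By Proposition
\ref{prop-max} there is a constant $C_0$ such that, with probability tending to
one,
\begin{equation}\label{event}
\max\Big\{\|\bx^T\eps/n\|_\infty,\ \|\bx^TZ^0/n-\tau^2e_j\|_\infty,\
\max_{k,l}|\hat\Sigma_{kl}-\Sigma_{kl}|\Big\}\le C_0\lambda_0 .
\end{equation}
On this event we follow the usual argument for the de-sparsified Lasso. Note
that $\lambda_0\to0$, $s\lambda_0\to0$, $\max_{k,l}|\Sigma_{kl}|\le\V$ and
$C_1\le\tau^2\le\V$.

\emph{The Lasso errors.} Let $D_1\ge4C_0$, $\delta=\hat\beta-\beta^0$ and
$S=\{k;\ |\beta_k^0|>\lambda_0\}$. Then $|S|\le s$ and
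$\|\beta^0_{S^c}\|_1\le s\lambda_0$. Comparing the Lasso criterion at
$\hat\beta$ and at $\beta^0$ gives
\[
\delta^T\hat\Sigma\delta+\tfrac\lambda2\|\delta\|_1\le
2\lambda\|\delta_S\|_1+2\lambda s\lambda_0 .
\]
If $\|\delta_S\|_1\le s\lambda_0$, then $\|\delta\|_1\le8s\lambda_0$. Otherwise
$\|\delta\|_1\le8\|\delta_S\|_1\le8\sqrt s\|\delta\|_2$, and
\[
(C_1-64C_0s\lambda_0)\|\delta\|_2^2\le\delta^T\hat\Sigma\delta\le
4\lambda\sqrt s\|\delta\|_2 .
\]
In both cases $\|\delta\|_1\le Cs\lambda_0$ for large $n$. The same reasoning
applies to the nodewise Lasso, with any penalty between $4C_0\lambda_0$ and a
constant multiple of $\lambda_0$. Together with its Karush--Kuhn--Tucker
conditions, this gives
\begin{equation}\label{l1}
\|\hat\beta-\beta^0\|_1+\|\hat\gamma-\gamma^0\|_1\le Cs\lambda_0,\qquad
\|\bx_{-j}^TZ_j/n\|_\infty\le C\lambda_0 .
\end{equation}

For the square root Lasso, put $\hat\sigma=\|Z_j\|_2/\sqrt n$ and
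$\sigma_0=\|Z^0\|_2/\sqrt n$. From $\|\gamma^0\|_2^2\le\Sigma_{jj}/C_1$ and
$\|\gamma^0\|_1\le\sqrt s\|\gamma^0\|_2+s\lambda_0$ we get
$\lambda_0\|\gamma^0\|_1\to0$. Hence, by (\ref{event}),
$\sigma_0^2=(Z^0)^T(X_j-\bx_{-j}\gamma^0)/n=\tau^2+o(1)$. The minimizing
property gives $\hat\sigma+\lambda_X\|\hat\gamma\|_1\le\tau+o(1)$, and
therefore
\[
\sigma_0\hat\sigma\ge(Z^0)^TZ_j/n\ge\tau^2-C_0\lambda_0(1+\|\hat\gamma\|_1)
\ge\tau^2-C_0\tau/D_2-o(1).
\]
For large $D_2$ and $n$ we conclude that $\tau/2\le\hat\sigma\le2\tau$. As
$\hat\gamma$ is also a nodewise Lasso solution for the penalty
$2\hat\sigma\lambda_X$, (\ref{l1}) holds in this case too.

\emph{The expansion.} By (\ref{desp}),
\[
Z_j^TX_j(\hat b_j-\beta_j^0)=\sum_{t=1}^n\psi_t
-(\hat\gamma-\gamma^0)^T\bx_{-j}^T\eps
-Z_j^T\bx_{-j}(\hat\beta-\beta^0)_{-j}.
\]
By (\ref{event}) and (\ref{l1}), the last two terms are bounded by
$Cns\lambda_0^2=CsL$. This is (\ref{expansion}). The same bounds give
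\[
Z_j^TX_j/n=(Z^0)^TX_j/n-(\hat\gamma-\gamma^0)^T\hat\Sigma_{-j,j}=\tau^2+o(1).
\]

\emph{The limit.} The variables $\psi_t$ are centered and dominated by $Q$. By
(F1), their autocovariances are bounded by a summable sequence which does not
depend on $n$. Thus $v_{i,n}\le8\V n$ and $v_{n,n}/n-\omega^2\to0$. By (B3) and
dominated convergence, (F4) applies, and
$\sum_t\psi_t/(\sqrt n\,\omega)\Rightarrow\mathcal N(0,1)$. The remainder in
(\ref{expansion}) is $o_P(1)$ by (B4).\hfill$\Box$

\subsection{Proof of Proposition \ref{prop-var}}

For $z\in\R^n$ let $N(z)^2=n^{-1}\sum_{t,t'}(1-|t-t'|/\ell)_+z_tz_{t'}$. The
weight matrix is positive semi-definite with row sums at most $\ell$. Hence $N$
is a seminorm and $N(z)^2\le\ell\|z\|_2^2/n$. On the event (\ref{event}), the
bound (\ref{l1}) gives $|\hat\psi_t-\psi_t|\le Cs\lambda_0U^{(t)}$. Since
$\EE|U^{(0)}|^2\le\V$,
\[
|\hat\omega-N(\psi)|=O_P(\sqrt\ell\,s\lambda_0)=o_P(1).
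\]

Fix $T$, let $\psi_t'$ be the centered version of $\psi_t1\{|\psi_t|\le T\}$,
and let $\omega_T^2$ be its long-run variance. By (F1), the absolute
autocovariances of $\psi-\psi'$ sum to at most
$\epsilon_T=8\int_0^1MQ^21\{Q>T\}$. Therefore
$\EE N(\psi-\psi')^2\le\epsilon_T$ and $|\omega-\omega_T|\le\sqrt{\epsilon_T}$.

Dominated convergence gives $\EE N(\psi')^2-\omega_T^2\to0$. For $0\le k<\ell$,
the products $\psi_t'\psi_{t+k}'$ are bounded by $4T^2$, and their mixing
coefficient at lag $i$ is at most $a_{(i-k)_+}$. By (F1), each sample
autocovariance in $N(\psi')^2$ has variance at most $CT^4\ell/n$. The standard
deviation of $N(\psi')^2$ is thus at most $CT^2\sqrt{\ell^3/n}\to0$, and
$N(\psi')-\omega_T=o_P(1)$. As $\epsilon_T$ does not depend on $n$ and tends to
zero for $T\to\infty$, we get $\hat\omega-\omega=o_P(1)$. The claim follows
from (B3).\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

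Take $Q(u)=C_3u^{-1/q}$ and $a_k=\min(1,C_3k^{-\theta})$. Then
$M(u)\le Cu^{-1/\theta}$, and (\ref{dmr}) holds because $1/\theta+2/q<1$.
Furthermore,
\[
u_x\le Cx^{-\theta q/(\theta+q)},\qquad
e(x)\le Cu_x^{1-1/\theta-2/q}\le Cx^{-\eta}.
\]
Let $V^{(t)}$ and $d\le p^3$ be as in Section \ref{subsec.th1}. By (C) and
Markov's inequality, Lemma \ref{lemm2} applies with $K=K_n$. We take $w=n$ and
$x=K_n^{-1}\sqrt{n/\log n}=n^{1/2-o(1)}$. For large $n$, (\ref{J}) gives
\[
\EE\|S'''\|_\infty\le2K_n^2e(x)\sqrt{n\log n}=o(\sqrt n),\qquad
\Delta\le2K_n^2e(x)\log n\le n^{-\eta/3},
\]
while $b=2\sqrt{n/\log n}$ and $v=8\V n$.

In (\ref{bern}) choose $y=C\sqrt{n\log n}$, with $C$ so large that the
exponential is at most $n^{-\eta/3}$, and choose
$h=\lceil4\log d/(\eta\log n)\rceil$. Then $d^{1/h}\le n^{\eta/4}$. Since
$L=o(n)$, we have $h=O(\log n)$, and the right-hand side of (\ref{bern}) tends
to zero. Finally, $2^h\le2p^{9/(\eta\log n)}$, so that
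$2^h(y+2b)\le C\sqrt{nL}$.

Thus (\ref{event}) holds with probability tending to one for the present value
of $\lambda_0$. The rest of Section \ref{subsec.th1} uses (B2) only through the
domination of $\psi_0$ and of the $X_k^{(0)}X_l^{(0)}$ by $Q$. This holds under
(C), so the argument applies unchanged.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

As in Cai and Guo (2017), the target is moved by planting weak confounders at
unknown positions. The new step is to hide them among irrelevant covariables
which imitate a confounder during the whole observation period. Let $B_\mu$
denote the law on $\{-1,1\}$ with mean $\mu$, and define $\zeta$ by
$2^\zeta=n^{2\theta+10}$.

\subsubsection{A weakly dependent sequence with long biased stretches}

\begin{lemm}\label{lemm3}
Let $n$ be large enough, depending on $\theta$ only. Let $1\le m\le n/2$ and
$0<\mu\le1/2$ be real numbers with $m\mu^2\le\log n$. There is a strictly
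stationary sequence of signs $(\chi_t)$ with $\EE\chi_0=0$ and
$\rho(k)\le\max(k,n)^{-\theta}$ for all $k\ge1$, such that the law of
$(\chi_1,\ldots,\chi_n)$ is at least $\frac12(m/n)^\zeta B_\mu^{\otimes n}$.
\end{lemm}
\noindent Proof. We concatenate i.i.d.\ words. For each integer $l\in[2m,n]$
and each $\sigma\in\{-1,1\}$, with probability $w_l=(m/l)^\zeta$ a word
consists of $l$ independent signs with law $B_{\sigma\mu}$. Such words are
called long. With the remaining probability $w_*$ the word is a single fair
sign. Let $(\chi_t)$ be the stationary version of this renewal sequence. By
symmetry, $\EE\chi_0=0$. Put $\pi=n^22^{-\zeta}=n^{-2\theta-8}$. Since
$w_l\le2^{-\zeta}$, we have $1-w_*\le2\pi/n$.

Let $\Gamma_t=\emptyset$ if a word ends at time $t$. Otherwise let
$\Gamma_t=(i,i',\sigma)$, where the current word has sign $\sigma$, $i$ letters
up to time $t$ and $i'$ letters after it. This is a stationary Markov chain. It
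has at most $n^2$ states other than $\emptyset$, and
$\PP[\Gamma_0=(i,i',\sigma)]$ equals $w_{i+i'}$ divided by the mean word
length. In particular $\PP[\Gamma_0\ne\emptyset]\le\pi$. A word with $\sigma=1$
occupies exactly the times $1,\ldots,n$ with probability at least
$(1-\pi)w_n$. This proves the last assertion.

\emph{Lags up to $n$.} Let $F$ and $G$ be functions of $(\chi_t)_{t\le0}$ and
of $(\chi_t)_{t\ge1}$, with mean zero and variance one. Let $f$ and $g$ be
their conditional means given $\Gamma_0$. Past and future are independent given
$\Gamma_0$, so
\begin{equation}\label{FG}
\EE[FG]=\EE\big[(f(\Gamma_0)-f(\emptyset))(g(\Gamma_0)-g(\emptyset))\big]
-f(\emptyset)g(\emptyset).
\end{equation}
From $\EE F=0$ and the Cauchy--Schwarz inequality,
$|f(\emptyset)|\le\sqrt\pi/(1-\pi)\le2\sqrt\pi$.

Let $\Pi$ be the law of the past given $\Gamma_0=\emptyset$, so that
$\int F^2d\Pi\le2$. Let $\Pi_{i,\mu'}$ be the law obtained from $\Pi$ by
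appending $i$ independent signs with mean $\mu'$. Given
$\Gamma_0=(i,i',\sigma)$, the past has law $\Pi_{i,\sigma\mu}$. We distinguish
two cases.
\begin{itemize}
\item If $i\ge2m$, conditioning on the last word shows that
$\Pi\ge w_i\Pi_{i,\sigma\mu}$. Hence $f(i,i',\sigma)^2\le2(i/m)^\zeta$.
\item If $i<2m$, then $\Pi\ge w_*^i\Pi_{i,0}\ge\frac12\Pi_{i,0}$. The density
of $\Pi_{i,\sigma\mu}$ with respect to $\Pi_{i,0}$ has second moment
$(1+\mu^2)^i\le e^{2m\mu^2}\le n^2$. By the Cauchy--Schwarz inequality,
$f(i,i',\sigma)^2\le4n^2$.
\end{itemize}
In both cases $|f(i,i',\sigma)-f(\emptyset)|\le3n(\max(i,m)/m)^{\zeta/2}$. The
same bounds hold for $g$, with $i'$ in place of $i$.

Let $l=i+i'\ge2m$. One of $\max(i,m)$ and $\max(i',m)$ is at most $l/2$, and
the other is at most $l$. A single state therefore contributes at most
\[
(m/l)^\zeta\cdot9n^2\Big(\frac{l^2}{2m^2}\Big)^{\zeta/2}=9n^22^{-\zeta/2}
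\]
to the expectation on the right of (\ref{FG}). Summing over the states gives,
for all $k\ge1$,
\[
\rho(k)\le\rho(1)\le9n^42^{-\zeta/2}+4\pi=9n^{-\theta-1}+4\pi\le n^{-\theta}.
\]

\emph{Lags above $n$.} Whatever the value of $\Gamma_0$, the event
$\Gamma_n\ne\emptyset$ requires a long word to begin at one of the times
$1,\ldots,n$. This has conditional probability at most $2\pi$. Hence the
$n$-step kernel of the chain contracts total variation distance by the factor
$2\pi$. For $in<k\le(i+1)n$ with $i\ge1$ we get $\phi(k)\le(2\pi)^i$, and (F5)
gives
\[
\rho(k)\le(8\pi)^{i/2}\le(2n)^{-\theta i}\le k^{-\theta}.
\]
This proves the lemma.\hfill$\Box$

\subsubsection{Proof}

We take $j=1$, $\mu^2=L_*/n$ and $m=\max(1,np^{-1/(2\zeta)})$. Note that
$p^{1/(2\zeta)}=p^{c_*/\log n}\ge2$. The conditions of Lemma \ref{lemm3} hold,
$(m/n)^\zeta\ge p^{-1/2}$, and $r\mu\le1$.

For $S\subseteq\{2,\ldots,p\}$ we define a law $P_S$ from mutually independent
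sequences. The sequences $(W_t)$, $(\delta_t)$ and $(\delta_t')$ are i.i.d.\
fair signs. For $k\in S$ the sequence $(\chi_{k,t})_t$ is i.i.d.\ with law
$B_\mu$, and for $k\notin S$ it is a copy of the sequence in Lemma \ref{lemm3}.
Put
\[
X_1^{(t)}=W_t+\delta_t,\qquad X_k^{(t)}=W_t\chi_{k,t}\ \ (k\ge2),\qquad
Y^{(t)}=W_t+\delta_t' .
\]

We check that $P_S\in\mathcal P_n(r)$ if $|S|\le r$. The mixing bound follows
from Lemma \ref{lemm3} and (F5). The matrix $\Sigma$ is the sum of a diagonal
matrix with entries in $\{1,1-\mu^2\}$ and of $aa^T$, where
$a=e_1+\mu\sum_{k\in S}e_k$. So $\Sigma\succeq\frac34I$. The linear projection
of $W_t$ on $X_{-1}^{(t)}$ is
\[
\frac{\mu}{1+(|S|-1)\mu^2}\sum_{k\in S}X_k^{(t)},\qquad
\mbox{with variance}\quad v_S=\frac{|S|\mu^2}{1+(|S|-1)\mu^2}.
\]
Its residual $W_t^\perp$ satisfies $|W_t^\perp|\le1+r\mu\le2$, and
\[
\beta_1^0=\frac{1-v_S}{2-v_S},\qquad Z^{(t)}=W_t^\perp+\delta_t,\qquad
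\eps^{(t)}=(1-\beta_1^0)W_t^\perp+\delta_t'-\beta_1^0\delta_t .
\]
The boundedness conditions follow. The vectors $\gamma^0$ and $\beta^0$ are
supported on $S$ and $S\cup\{1\}$. The sequence $(\psi_t)$ is i.i.d., and
$\EE[\psi_0\delta_0\delta_0']=1$ shows that $\omega^2\ge1$.

Under $P_\emptyset$ we have $\beta_1^0=1/2$. For $|S|=r$, since
$r\mu^2\le1/2$,
\begin{equation}\label{gap}
\frac12-\beta_1^0=\frac{v_S}{2(2-v_S)}\ge\frac{r\mu^2}6=\frac{rL_*}{6n}.
\end{equation}

Form $r$ disjoint subsets of $\{2,\ldots,p\}$ of size
$n_0=\lfloor(p-1)/r\rfloor$. Let $S$ contain one uniformly chosen element of
each, independently, and let $\bar P$ be the resulting mixture of the $P_S$. By
Lemma \ref{lemm3}, the density of $B_\mu^{\otimes n}$ with respect to the law
of $(\chi_1,\ldots,\chi_n)$ is at most $2\sqrt p$. For the underlying signs at
times $1,\ldots,n$, the likelihood ratio of $\bar P$ to $P_\emptyset$ is a
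product of $r$ independent factors. Each factor is an average of $n_0$
independent copies of this density. The second moment of the likelihood ratio
is therefore at most
\[
(1+2\sqrt p/n_0)^r\le\exp(Cr^2/\sqrt p)\to1,
\]
because $r^2\le n$ and $p\ge n^{24}$. So the total variation distance between
the laws of the sample under $\bar P$ and under $P_\emptyset$ tends to zero.

Let $A$ be the event $|\tilde b-1/2|<rL_*/(12n)$. Then
$P_\emptyset[A^c]+\bar P[A]\ge1-o(1)$, uniformly in $\tilde b$. The error of
$\tilde b$ is at least $rL_*/(12n)$ on $A^c$ under $P_\emptyset$. By
(\ref{gap}), the same is true on $A$ under each $P_S$ in the mixture. The
theorem follows.\hfill$\Box$

\subsection{Proof of Corollary \ref{corr1}}

For statement 1, let $g=L_*/\log p$. With $x=\log p/\log n$ we have
$g=\min\{e^{c_*x}/x,\ n/(4\log p)\}\to\infty$. Take
$r=\lceil g^{1/4}\sqrt n/L_*\rceil$. Then
\[
\frac{r\log p}{\sqrt n}\le g^{-3/4}+\frac{\log p}{\sqrt n}\to0,\qquad
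r\sqrt{L_*/n}\le\frac{g^{1/4}}{\sqrt{L_*}}+\frac12\le1
\]
for large $n$. Theorem \ref{th3} applies, and
$\sqrt n\cdot rL_*/n\ge g^{1/4}\to\infty$. In statement 2 we have $L_*=n/4$,
and Theorem \ref{th3} with $r=1$ gives an error of at least
$1/48$.\hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for
high-dimensional time series. \emph{J. Econometrics}, 235.

Andrews, D. W. K. and Pollard, D. (1994). An introduction to functional central
limit theorems for dependent stochastic processes. \emph{Int. Statist. Rev.},
62.

Babii, A., Ghysels, E. and Striaukas, J. (2024). High-dimensional Granger
causality tests with an application to VIX and news. \emph{J. Financial
Econometrics}, 22.

Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and
Renewal Theory}. Mathematisch Centrum, Amsterdam.

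Bodelet, J., La Vecchia, D., Lederer, J. and Ch\'en, O. Y. (2026). Local
inference for high-dimensional time series. arXiv:2611.09676.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax
semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey
and some open questions. \emph{Probab. Surveys}, 2.

B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in
misspecified linear models. \emph{Electron. J. Statist.}, 9. arXiv:1503.06426.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear
regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey,
W. and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{Econometrics J.}, 21.

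Chernozhukov, V., H\"ardle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven
inference in time and space. \emph{Ann. Statist.}, 49.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for
weakly dependent vector-valued random variables. \emph{Ann. Probab.}, 10.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit
theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, 30.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for
absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, 31.

Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued
random variables. \emph{Studia Math.}, 52.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis
testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif
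sur les sph\`eres. \emph{Adv. Math.}, 31.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse
loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality
and moderate deviations for weakly dependent sequences. \emph{Probab. Theory
Related Fields}, 151.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite,
heteroskedasticity and autocorrelation consistent covariance matrix.
\emph{Econometrica}, 55.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}.
Springer.

Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for
high-dimensional misspecified models. \emph{Statist. Sci.}, 38.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On
asymptotically optimal confidence regions and tests for high-dimensional
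models. \emph{Ann. Statist.}, 42.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker
tail assumptions. arXiv:2608.04800.

Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing
heavy-tailed time series. \emph{Ann. Statist.}, 48.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. Roy. Statist. Soc. B},
76.

\endgroup
\end{document}
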